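# Polynomial Trust Scores over Finite Fields: A Degree Threshold for Wrap-Around

Claude

*Autonomous unpublished manuscript*

**Abstract.** ByITFL makes the trust scores of FLTrust private by replacing ReLU with a real polynomial, evaluated in a field too large for wrap-around. The number of users it needs grows linearly in the degree $k$. We determine how much is gained by allowing any polynomial of the quantized inner product over any prime field, provided that the final sums do not overflow and there are $n>k$ users. Let $q$ be the quantizer resolution. For large $q$ and $k\le q/(\ln q)^8$, wrap-around gains nothing: the error is at least $1-o(1)$ times that of the best real polynomial. For $n\le q^{O(1)}$ this range is optimal up to logarithmic factors, since degree $O(q\sqrt{\ln(nq/\varepsilon)})$ achieves any error $\varepsilon$. Using the latter polynomials requires opening the total trust score. The lower bound rests on a structure theorem for polynomials that stay close to the integers.

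## I. Introduction

In federated learning, a federator combines model updates from users who may be Byzantine and whose data must stay private. FLTrust [3] limits the influence of Byzantine users with trust scores. The score of an update is $\mathrm{ReLU}$ of its cosine with a reference update. ByITFL [1], extended in [2], computes such scores on secret shares using Lagrange coded computing [4]. It replaces ReLU by a polynomial of degree $k$ and requires

$$n\ \ge\ 2b+(k+2)(m+t-1)+n_{\rm drop}+1 \tag{1}$$

users, for $b$ Byzantine users, $t$ colluders, $n_{\rm drop}$ dropouts and $m$ sub-vectors. By Bernstein's theorem [5], a real polynomial needs degree about $0.14/\varepsilon$ for error $\varepsilon$. Accuracy therefore costs users.

Bernstein's theorem does not settle what the scheme can achieve. The protocol evaluates a polynomial over $\mathbb F_p$ at finitely many points, and it is a design choice in [1] that nothing wraps around. A polynomial may wrap around many times and still leave small residues that follow ReLU.

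Approximation modulo one was studied by Bhrushundi, Hosseini, Lovett and Rao [6] under the name *torus polynomials*. They show that it can beat real approximation: point indicators on $M$ points need only polylogarithmic degree at constant error. They also prove an $\Omega(\sqrt{M/\log M})$ lower bound for symmetric approximations of majority at error $1/(20M)$. Krishan and Vishwanathan [7] prove the same bound for AND. Recent constructions appear in [8]–[10]; in particular, Krishan and Sarma [8] approximate periodic Boolean functions in degree close to their period.

The two lower bounds just quoted need errors that shrink with the number of points, so they do not give the degree needed at a fixed accuracy. Inverse theorems for Weyl sums [11] describe polynomials that stay near the integers, but only on intervals of length exponential in the degree. We need intervals of length about $k^2$.

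We prove the following for large $q$, under the overflow condition (3) below and with $n>k$.

- **Sharp lower bound (Theorem 2).** For $k\le q/(\ln q)^8$, no polynomial over any prime field beats the best real approximation of ReLU by more than a factor $1-o(1)$.
- **Structure (Theorem 1).** Consider a real polynomial of degree below $k$ that stays within about $k^{-3}$ of the integers at about $k^2$ consecutive points, both up to logarithmic factors. Its deviation from the integers is a combination of polynomials times periodic functions of period at most $k$.
- **The whole trade-off (Theorem 3).** For $n\le q^{O(1)}$, the least degree for error $\varepsilon$ is $\min\{1/\varepsilon,\ q\sqrt{\ln(1/\varepsilon)},\ q^2\}$ up to powers of $\ln q$. Without wrap-around it is $\Theta(\min\{1/\varepsilon,q^2\})$.

Theorems 1 and 2 are the main contribution. The matching construction is a short consequence of known approximations of OR, and we claim no priority for it as a statement about torus polynomials.

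## II. System Model and Preliminaries

We write $N=q^2$ and $\ell=\ln q$. Implied constants are absolute, and "$q$ large" means that $q$ exceeds an absolute constant.

A Laurent polynomial $A(z)=\sum_jA_jz^j$ acts on a function $F$ on an interval of integers by $(AF)(x)=\sum_jA_jF(x+j)$, wherever this is defined. Thus $\Delta=z-1$ is the forward difference. We set $\|A\|_1=\sum_j|A_j|$ and $\|A\|_{\mathbb T}=\max_{|z|=1}|A(z)|$, and identify Laurent and trigonometric polynomials through $z=e^{i\theta}$. Let

$$D_j(\theta)=\frac{\sin(j\theta/2)}{j\sin(\theta/2)}.$$

Then $D_j^2$ has degree $j-1$ and nonnegative coefficients summing to one. Also $|D_j(\theta)|\le\min\{1,\pi/(j|\theta|)\}$ on $[-\pi,\pi]$.

### A. System Model

The federator and the users hold normalized, quantized updates $\bar{\mathbf g}_0,\dots,\bar{\mathbf g}_n$ with integer entries in $[-q,q]$. Put $s_i=\langle\bar{\mathbf g}_0,\bar{\mathbf g}_i\rangle$. As in [1], ReLU is approximated on the range $[-N,N]$.

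Let $p$ be an odd prime and let $h\in\mathbb F_p[x]$ have degree at most $k$. Let $\tau(s)\in(-p/2,p/2)$ be the integer representing $h(s)$. Up to a known factor, the aggregate is $\boldsymbol\Sigma_2/\Sigma_1$, where

$$\Sigma_1=\sum_{i=1}^n\tau(s_i),\qquad \boldsymbol\Sigma_2=\sum_{i=1}^n\tau(s_i)\,\bar{\mathbf g}_i. \tag{2}$$

We call $h$ a *trust polynomial for $n$ users* if

$$|\tau(s)|<\frac{p}{2nq}\qquad\text{for all integers }|s|\le N. \tag{3}$$

This keeps the sums (2) from overflowing. We say that $h$ has *no wrap-around* if $\tau$ agrees on this range with a real polynomial of degree at most $k$. This is the case in [1].

### B. Accuracy Goal and Scope

The aggregate is unchanged when all scores are rescaled. We therefore say that $h$ has *error $\varepsilon$* if, for some $\gamma>0$, the scores $\mathrm{TS}=\tau/\gamma$ satisfy

$$|\mathrm{TS}(s)-\mathrm{ReLU}(s/N)|\le\varepsilon\qquad\text{for all integers }|s|\le N.$$

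If $\varepsilon\le1/2$, then $\tau(N)\ge\gamma/2$, and (3) gives

$$\eta:=\gamma/p<1/(nq). \tag{4}$$

The lower bounds use (3) only through (4), that is, only at $s=N$. There it is forced, because all updates may equal $(q,0,\dots,0)$. The assumption $n>k$ follows from (1) when $m,t\ge1$.

Our bounds concern scores that are polynomials in $s_i$. They do not cover protocols that reduce degrees interactively or that share auxiliary inputs.

### C. Known Results

Let $E_k$ be the least uniform error of a real polynomial of degree at most $k$ for ReLU on $[-1,1]$.

**(F1)** [5] We have $E_1=1/4$, $E_k=\Theta(1/k)$ and $kE_k\to\beta/2$, where $\beta=0.2801\ldots$ is Bernstein's constant.

**(F2)** [12], [13, Thm. 1.4 and Prop. 2.3] For $M\ge1$ and $0<\delta\le1/3$, there is a real polynomial $Y$ of degree $O(\sqrt{M\ln(1/\delta)})$ with $Y(0)=1$ and $|Y(j)|\le\delta$ for $j=1,\dots,M$.

**(F3)** [14] A real polynomial within $1/3$ of $\mathbf 1[j\ge0]$ at all integers $-J\le j<J$ has degree $\Omega(J)$.

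**(F4)** [15] Let $\zeta\ne0$ be an algebraic integer of degree $D$ that is not a root of unity. Its Mahler measure $\mathcal M(\zeta)=\prod_{\zeta'}\max\{1,|\zeta'|\}$, taken over its conjugates, satisfies $\ln\mathcal M(\zeta)=\Omega((\ln 3D)^{-3})$.

## III. Trust Polynomials That Wrap Around

We first show that wrap-around helps at high degree.

**Proposition 1.** *Let $n,q\ge2$ and $0<\varepsilon\le1/2$. There is $k=O(q\sqrt{\ln(nq/\varepsilon)})$ with the following property. For every $f:\{-N,\dots,N\}\to[-1,1]$ and every prime $p\ge4(k+1)nq^{2k+1}/\varepsilon$, some trust polynomial for $n$ users of degree at most $k$ satisfies $|\tau/\gamma-f|\le\varepsilon$, with $\gamma=p/(4nq)$.*

Steps A and B prove the proposition, and Step C explains its use. Put $\eta=1/(4nq)$.

### A. Approximation Modulo One

Take $Y$ from (F2) with $M=2N$ and $\delta=\eta\varepsilon/(2N)$, and let $k=\deg Y$. Set

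$$R(x)=\sum_{j=-N}^{N}c_j\,Y(j-x).$$

For $s=-N,\dots,N$ in turn, choose $c_s\in[-\frac12,\frac12]$ so that

$$\sum_{j\le s}c_jY(j-s)\equiv\eta f(s)\pmod 1.$$

This is possible because $Y(0)=1$. The terms with $j>s$ contribute at most $N\delta$. Hence $R(s)-\eta f(s)$ is within $\eta\varepsilon/2$ of an integer.

### B. Rounding into the Field

Round the coefficients of $pR$ to the nearest integers to obtain $h$. For $|s|\le N$,

$$|h(s)/p-R(s)|\le\frac{(k+1)N^k}{2p}\le\frac{\eta\varepsilon}2 .$$

So $h(s)$ is congruent modulo $p$ to an integer within $\gamma\varepsilon$ of $\gamma f(s)$. That integer has modulus below $2\gamma=p/(2nq)$. It therefore equals $\tau(s)$, and (3) holds. ∎

The same rounding applies when $R$ is $\eta$ times a real approximation of ReLU. For large $p$ it gives trust polynomials without wrap-around. Their error is arbitrarily close to $E_k$ in degree $k\ge1$, and arbitrarily small in degree $2N$ by interpolation.

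### C. Aggregation

Wrap-around does not affect evaluation on shares, so the user requirement is still (1). By (3), the signed residues of the two sums are the integers in (2).

ByITFL multiplies both sums by a random field element before opening them. Condition (3) does not guarantee that the rational quotient can be recovered after this masking. To use Proposition 1 we therefore omit the mask, and the federator also learns $\Sigma_1$. The lower bounds below hold with or without the mask.

## IV. Theoretical Analysis

If $2^k\le nq$, wrap-around is easily excluded: $\Delta^{k+1}\tau$ is a multiple of $p$ of modulus below $p$, so it vanishes. This covers the experiment in [1], but it stops at logarithmic degree. For example, $(-1)^s/2^{k+1}$ agrees modulo one with a polynomial of degree $k$. We show that periodic terms like this one are the only new feature up to degree nearly $q$, and that they can be averaged away.

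### A. Two Auxiliary Polynomials

The first lemma is the classical pigeonhole argument of Siegel and of Bloch and Pólya.

**Lemma 1.** *Let $L\ge k\ge1$ and $H\ge1$ be integers with $(H+1)^{L+1-k}>(L+1)^{k^2}$. Then $(z-1)^k$ divides some nonzero $a\in\mathbb Z[z]$ of degree at most $L$ with coefficients in $[-H,H]$.*

*Proof.* Consider the $(H+1)^{L+1}$ polynomials of degree at most $L$ with coefficients in $\{0,\dots,H\}$. Each of their first $k$ Taylor coefficients at $1$ takes at most $(H+1)(L+1)^k$ values. So two of the polynomials share all $k$ coefficients, and we take their difference. ∎

The second lemma is an elementary multiplier construction in the style of Ingham and of Beurling and Malliavin.

**Lemma 2.** *Let $\omega$ be real, even, $2\pi$-periodic and $\Lambda$-Lipschitz, with $\Lambda\ge2$. There are $\kappa=O(\ln\Lambda)$ and an even real trigonometric polynomial $\mu$ of degree $O(\Lambda\ln\Lambda)$ such that $e^\omega/\kappa\le\mu\le\kappa e^\omega$.*

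*Proof.* Let $j_i=\lceil9\Lambda/2^i\rceil$ and

$$Q=\prod_{0\le i\le\log_2(\pi\Lambda)}D_{j_i}^{\,2^{i+2}}.$$

Each factor has degree at most $18\Lambda$, so $\deg Q=O(\Lambda\ln\Lambda)$. If $|\theta|\le\pi$ and $2^i\le\Lambda|\theta|<2^{i+1}$, then $|D_{j_i}(\theta)|\le\pi/9<1/e$. Hence $0\le Q(\theta)\le e^{2-2\Lambda|\theta|}$ on $[-\pi,\pi]$.

Since $Q(0)=\|Q\|_{\mathbb T}=1$, Bernstein's inequality gives $|Q'|\le\deg Q$, and so $\int_{-\pi}^{\pi} Q\ge1/\deg Q$. The density $\rho=Q/\int Q$ thus satisfies

$$\kappa:=\int_{-\pi}^{\pi}\rho(\theta)e^{\Lambda|\theta|}\,d\theta=O(\ln\Lambda).$$

Take the periodic convolution $\mu=\rho*e^\omega$. Then $\mu/e^\omega$ lies between $\int\rho e^{-\Lambda|\theta|}$ and $\kappa$. The former is at least $1/\kappa$ by Cauchy–Schwarz. ∎

### B. Polynomials That Stay Close to the Integers

**Theorem 1.** *Let $q$ be large and $1\le k\le q/\ell^8$. Let $F$ be a real function on an interval $I$ of at least $k^2\ell^6$ integers. If $\Delta^kF$ is integer-valued and $|F|\le k^{-3}\ell^{-7}$ on $I$, then*

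$$(z-1)(z^2-1)\cdots(z^k-1)\,F=0 .$$

*Proof.* We first show that $F$ satisfies recurrences whose common roots are roots of unity. We then bound their orders and multiplicities with a Hankel determinant, following the method of Kronecker and Pólya.

*Step 1: Recurrences.* Apply Lemma 1 with $H=1$ and $L=\lceil4k^2\ell\rceil$. Its condition holds because $L+1\le q^2$ and $L+1-k\ge3k^2\ell$. After removing a power of $z$ and a sign, $a$ is monic and $a(0)=\pm1$.

Let $S=\lceil C_0\ell^4\rceil$, with a constant $C_0$ fixed in Step 2. For $1\le j\le S$, the polynomial $a(z^j)$ is a multiple of $\Delta^k$ in $\mathbb Z[z]$. So $a(z^j)F$ is integer-valued. Its modulus is at most $(L+1)k^{-3}\ell^{-7}<1$, hence

$$a(z^j)F=0,\qquad 1\le j\le S. \tag{5}$$

Extend $F$ to $\mathbb Z$ by the recurrence $aF=0$. Every $AF$ then satisfies this recurrence too. The extreme coefficients of $a$ are $\pm1$, so a solution that is zero at $L$ consecutive points is zero everywhere. Likewise, a solution that is integral at $L$ consecutive points is integral everywhere. Since $|I|\ge(S+1)L$, both (5) and the integrality of $\Delta^kF$ hold on all of $\mathbb Z$.

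*Step 2: Common roots of the $a(z^j)$ are roots of unity.* Suppose that a common root $\zeta$ is not a root of unity. It is a nonzero algebraic integer of degree at most $L$.

As in [15], call a prime $j$ *bad* if $\deg\zeta^j<\deg\zeta$. In that case some embedding of $\mathbb Q(\zeta)$ multiplies $\zeta$ by a primitive $j$-th root of unity. If $j\nmid u$, this embedding fixes $\zeta^{uj}$ and moves $\zeta^u$, so $\deg\zeta^{uj}\le\frac12\deg\zeta^u$. Applying this to the bad primes in turn shows that there are at most $\log_2L=O(\ell)$ of them.

The interval $[S/2,S]$ contains $\Omega(S/\ln S)$ primes, so it contains a prime $j$ that is not bad. Since $\zeta^j$ is a root of the monic polynomial $a$, Jensen's formula gives

$$\mathcal M(\zeta)^j=\mathcal M(\zeta^j)\le\|a\|_1\le q^2 .$$

By (F4), $j=O(\ell^4)$, with a constant independent of $C_0$. This contradicts $j\ge S/2$ once $C_0$ is large enough.

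*Step 3: A comparison polynomial.* Let $M=\lceil k\ell\rceil+1$ and $\alpha=2k/(M-1)\le2/\ell$. For $1\le j<M$, put $\alpha_j=\alpha(1-j/M)$. These weights decrease and sum to $k$. Define

$$\Psi(z)=\prod_{j<M}|z^j-1|^{\alpha_j}=\prod_{u<M}|\Phi_u(z)|^{\nu_u},\qquad \nu_u=\sum_{j<M,\ u\mid j}\alpha_j,$$

where $\Phi_u$ is the $u$-th cyclotomic polynomial. Products with these Fejér weights go back to Atkinson [16].

On the unit circle, $\prod_j|z^j-1|^{M-j}$ is the modulus of the Vandermonde determinant of $1,z,\dots,z^{M-1}$. By Hadamard's inequality it is at most $M^{M/2}$. The maximum principle and $M\le q$ give

$$\Psi(z)\le M^{\alpha/2}\le e\qquad\text{for }|z|\le1. \tag{6}$$

We have $\nu_1=k$, and $\nu_u\le k/u$ because the weights decrease. Hence

$$B=\prod_{u<M}\Phi_u^{\lfloor\nu_u\rfloor}$$

is a multiple of $\Delta^k$ and divides $\prod_{j\le k}(z^j-1)=\prod_u\Phi_u^{\lfloor k/u\rfloor}$. It suffices to prove $BF=0$.

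*Step 4: A real multiplier for $B$.* The polynomial $B$ may be very large on the circle. We compensate by restoring the fractional parts of its exponents.

Let $\Xi$ be the set of roots of unity of order below $M$. It has fewer than $M^2$ points, separated by angles of at least $2\pi/M^2$. For $\xi\in\Xi$ of order $u$, let $f_\xi=\nu_u-\lfloor\nu_u\rfloor$. Put $r=1-M^{-2}$ and

$$\omega(\theta)=\sum_{\xi\in\Xi}f_\xi\ln|re^{i\theta}-\xi| .$$

This function is even. We use $r^{M^2/2}\ge1/2$ and the identity

$$|rz-\xi|^2=(1-r)^2+r|z-\xi|^2\qquad(|z|=|\xi|=1) \tag{7}$$

to obtain three properties.

(a) By (7), the $j$-th closest point of $\Xi$ to $re^{i\theta}$ is at distance $\Omega(j/M^2)$. So $|\omega'|=O(M^2\ln M)=O(k^2\ell^3)$.

(b) Since $\deg B\le M^2$, (6) and (7) give $|B(e^{i\theta})|e^{\omega(\theta)}\le2\Psi(re^{i\theta})\le2e$.

(c) For $\zeta=e^{i\theta}$, (7) gives

$$e^{\omega(\theta)}\ge\frac1{2M^2}\prod_{\xi\in\Xi\setminus\{\zeta\}}|\zeta-\xi|^{f_\xi}.$$

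Fix any $v\ge1$ and multiply the product on the right over all primitive $v$-th roots of unity $\zeta$. The result is a product of nonnegative powers of $|\mathrm{Res}(\Phi_u,\Phi_v)|$ for $u\ne v$, and of $|\mathrm{disc}\,\Phi_v|$. These are positive integers. So the geometric mean of $e^\omega$ over the roots of $\Phi_v$ is at least $1/(2M^2)$.

Lemma 2 now yields a trigonometric polynomial $\mu>0$ of degree $O(k^2\ell^4)$ such that

$$\|\mu B\|_{\mathbb T}=O(\ell),\qquad \Big(\prod_{\Phi_v(\zeta)=0}\mu(\zeta)\Big)^{1/\deg\Phi_v}=\Omega(k^{-2}\ell^{-3})\quad\text{for all }v\ge1. \tag{8}$$

*Step 5: The determinant.* The sequence $T=BF$ is integer-valued on $\mathbb Z$. Suppose that $T\ne0$. Let $G\in\mathbb Q[z]$ be the monic generator of the ideal of polynomials annihilating $T$, and let $D=\deg G\ge1$. By (5), $G$ divides every $a(z^j)$ with $j\le S$. So $D\le L$, and by Step 2, $G$ is a product of cyclotomic polynomials.

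Let $x_0$ be a middle point of $I$. For a sequence $U$, write

$$\mathbf H[U]=\big(U(x_0+i+j)\big)_{0\le i,j<D}.$$

The matrix $\mathbf H[T]$ is nonsingular. Otherwise a rational kernel vector would give $A\ne0$ of degree below $D$ such that $AT$ vanishes at $D$ consecutive points. As $G(0)\ne0$, the recurrence $G$ would force $AT=0$, contradicting the choice of $G$. The entries are integers, so $|\det\mathbf H[T]|\ge1$.

Let $\mathbf C$ be the companion matrix of $G$, which is invertible. Then $\mathbf H[z^jT]=\mathbf C^j\mathbf H[T]$ for all $j\in\mathbb Z$, so $\mathbf H[\mu T]=\mu(\mathbf C)\mathbf H[T]$. The determinant of $\mu(\mathbf C)$ is the product of $\mu$ over the roots of $G$, with multiplicity. By (8),

$$|\det\mathbf H[\mu T]|^{1/D}=\Omega(k^{-2}\ell^{-3}). \tag{9}$$

The entries of $\mathbf H[\mu T]$ are values of $(\mu B)F$. They depend only on $F$ in a window of $O(k^2\ell^4)$ points around $x_0$, and this window lies inside $I$. Replace $F$ by zero outside the window and apply Parseval's identity. Each column then has Euclidean norm at most

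$$\|\mu B\|_{\mathbb T}\cdot O(k\ell^2)\cdot k^{-3}\ell^{-7}=O(k^{-2}\ell^{-4}).$$

By Hadamard's inequality, this contradicts (9) for large $q$. Hence $BF=0$. ∎

### C. Wrap-Around Does Not Help Below the Threshold

**Theorem 2.** *Let $q$ be large, $1\le k\le q/\ell^8$ and $n>k$. If a trust polynomial for $n$ users, over any prime field, has degree at most $k$ and error $\varepsilon$, then*

$$\varepsilon\ \ge\ \Big(1-O\big(k^2\ell^4/q^2\big)\Big)E_k\ \ge\ \big(1-O(\ell^{-12})\big)E_k .$$

*Proof.* We may assume $\varepsilon\le E_k$, so that $\varepsilon\le1/4$ and $\varepsilon=O(1/k)$.

*Step 1: Applying Theorem 1.* Let $F=\Delta\tau/p$. Then $\Delta^kF$ is integer-valued, because $\Delta^{k+1}h=0$ in $\mathbb F_p$. By (4),

$$|F|\le\eta\,(2\varepsilon+1/N)=O\big(1/(k^2q)\big)=O(k^{-3}\ell^{-8}).$$

The domain of $F$ has $2N\ge k^2\ell^6$ points. Theorem 1 therefore gives

$$\Delta^{k+1}W\,\mathrm{TS}=0,\qquad W=\prod_{j\le k}(1+z+\dots+z^{j-1}).$$

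So $W\,\mathrm{TS}$ is a polynomial of degree at most $k$ on its domain. The same holds for $A\,\mathrm{TS}$ on $|s|\le N-w$, for any real Laurent multiple $A$ of $W$ with exponents in $[-w,w]$.

*Step 2: A multiple of $W$ that is nearly a short average.* Let $P=\prod_{j\le k}D_j^2$. It is a multiple of $W$, and $0\le P\le1$.

On $[0,\pi/2]$ we have $1-x\le x\cot x\le1$. This gives $|(\ln D_j)'|\le j/2$ for $j\le k$ and $|\theta|\le\pi/k$. So $-\ln P$ is $2k^2$-Lipschitz on that interval, and it vanishes at $0$. Define

$$\omega(\theta)=\min\{-\ln P(\theta),\ 2k^2(\pi/k-|\theta|)\}\qquad\text{for }|\theta|\le\pi/k,$$

and $\omega=0$ elsewhere on $[-\pi,\pi]$. This function is even and $2k^2$-Lipschitz. It satisfies $Pe^\omega\le1$, with equality for $|\theta|\le\pi/(2k)$.

Take $\mu$ and $\kappa=O(\ell)$ from Lemma 2, and put $U=P\mu/\kappa$. Then $U$ has degree $O(k^2\ell)$ and $0\le U\le1$. Moreover, $U\ge\kappa^{-2}$ for $|\theta|\le\pi/(2k)$. Set

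$$X=D_{8k}^{\,2\lceil4\ell\rceil},\qquad A=X\cdot\Big(1-(1-U)^{\lceil10\kappa^2\ell\rceil}\Big).$$

Then $A$ is a multiple of $W$. The degrees of $A$ and $X$ are at most some integer $w=O(k^2\ell^4)$. The coefficients of $X$ form a probability distribution on shifts of size $O(k\ell)$.

For $|\theta|\le\pi/(2k)$, the power of $1-U$ is at most $q^{-10}$. For all other $\theta\in[-\pi,\pi]$, we have $X\le4^{-8\ell}\le q^{-10}$. Thus $\|A-X\|_{\mathbb T}\le q^{-10}$, and

$$\|A-X\|_1\le(2w+1)q^{-10}\le q^{-8}.$$

*Step 3: Reduction to real approximation.* Let $N'=N-w$. By Step 1, $A\,\mathrm{TS}$ agrees with a real polynomial $R$ of degree at most $k$ at the integers $|s|\le N'$. Since ReLU is 1-Lipschitz and $|\mathrm{TS}|\le2$, Step 2 gives

$$|R(s)-\mathrm{ReLU}(s/N)|\le\varepsilon':=\varepsilon+O(k\ell/N)$$

at these integers.

Let $\sigma$ be the maximum of the same error over the real interval $[-N',N']$. By homogeneity of ReLU, $\sigma\ge(N'/N)E_k$. On each half of the interval the error is a polynomial of degree at most $k$. By Markov's inequality its derivative there is at most $2k^2\sigma/N'$ in modulus. Every point is within $1/2$ of an integer in the same half, so $\sigma\le\varepsilon'+k^2\sigma/N'$. Therefore

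$$\varepsilon'\ge\Big(1-\frac{w+k^2}{N}\Big)E_k .$$

Finally, $k\ell/N=O(k^2\ell/N)\,E_k$ by (F1), and the theorem follows. ∎

Suppose that $q\to\infty$ and $\varepsilon\to0$ with $\varepsilon\ge\ell^8/q$. Then either Theorem 2 applies or $k>1/\varepsilon$. In both cases $k\ge(\beta/2-o(1))/\varepsilon$. Requirement (1) thus asks for at least $(0.14-o(1))(m+t-1)/\varepsilon$ users, whatever field and coefficients are chosen.

### D. The Degree at Every Accuracy

**Theorem 3.** *Let $q$ be large, $0<\varepsilon\le1/4$, and $K=\min\{1/\varepsilon,\ q\sqrt{\ln(1/\varepsilon)},\ q^2\}$.*

1. *For every $n\ge2$, some trust polynomial for $n$ users has error $\varepsilon$ and degree $O(K\sqrt{\ln(nq)})$.*
2. *Every trust polynomial of degree $k$ for $n>k$ users with error $\varepsilon$ has $k=\Omega(K/\ell^9)$.*
3. *If it has no wrap-around, then $k=\Omega(\min\{1/\varepsilon,q^2\})$.*

*Proof.* For part 1, take the best of the three polynomials in Section III. For the other parts, note that $k\ge1$, since constants have error at least $1/2$.

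*Part 2.* Theorem 2 and (F1) give

$$k=\Omega(\min\{1/\varepsilon,\ q/\ell^8\}). \tag{10}$$

For very small errors we use an integer dual certificate, in the spirit of [7]. We may assume $k+1\le N/2$. Apply Lemma 1 with multiplicity $k+1$, with $L=N-1$ and with $H=\lceil N^{2(k+1)^2/N}\rceil$. Divide $a$ by the greatest common divisor of its coefficients.

The function $a\Delta^2\tau/p$ is integer-valued, and $\Delta^2\mathrm{ReLU}(s/N)=\mathbf 1[s=-1]/N$. Evaluating at $s=-1-j$ shows that $\eta a_j/N$ is within $4\eta\varepsilon NH$ of an integer, for each $0\le j\le L$.

There are integers $u_j$ with $\sum_ju_ja_j=1$ and $\sum_j|u_j|\le NH$. To see this, fix a nonzero $a_i$ in a Bézout identity. Reduce every other $u_j$ modulo $a_i$ so that $|u_j|\le|a_i|/2$, and adjust $u_i$. Then $|u_i|\le1+(N-1)H/2$.

It follows that $\eta/N$ is within $4\eta\varepsilon N^2H^2$ of an integer. Since $0<\eta/N<1/2$ by (4), we get $\varepsilon\ge1/(4N^3H^2)$. Hence

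$$\ln(1/\varepsilon)\le C_1(\ell+k^2\ell/N)$$

for an absolute constant $C_1$. If $\ln(1/\varepsilon)\ge2C_1\ell$, this gives $k=\Omega(q\sqrt{\ln(1/\varepsilon)/\ell})$. Otherwise $K=O(\min\{1/\varepsilon,q\sqrt\ell\})$, and (10) suffices.

*Part 3.* Let $v=\lceil8\varepsilon N\rceil$ and $J=\lfloor N/v\rfloor$. For integers $-J\le j<J$, the quantity

$$\frac Nv\big(\mathrm{TS}(v(j+1))-\mathrm{TS}(vj)\big)$$

is a polynomial in $j$ of degree at most $k$, and it is within $1/4$ of $\mathbf 1[j\ge0]$. By (F3) and $k\ge1$, we have $k=\Omega(N/v)=\Omega(\min\{1/\varepsilon,N\})$. ∎

Table I compares the two classes. At $\varepsilon=q^{-2}$, the spacing of the quantized cosines, wrap-around lowers the degree from $\Theta(q^2)$ to $O(q\sqrt{\ln q})$.

**Table I.** Least degree for error $\varepsilon$, as $q\to\infty$ with $k<n\le q^{O(1)}$. The notation $\tilde\Theta$ hides powers of $\ln q$.

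| Error | No wrap-around, as in [1] | Wrap-around allowed |
|---|---|---|
| $\ell^8/q\le\varepsilon=o(1)$ | $(\beta/2+o(1))/\varepsilon$ | $(\beta/2+o(1))/\varepsilon$ |
| $q^{-2}\le\varepsilon\le q^{-1}$ | $\Theta(1/\varepsilon)$ | $\tilde\Theta(q)$ |
| $e^{-q^2}\le\varepsilon\le q^{-2}$ | $\Theta(q^2)$ | $\tilde\Theta\big(q\sqrt{\ln(1/\varepsilon)}\big)$ |

## V. Conclusion

Among polynomials of the inner product whose final sums do not overflow, the best real approximation of ReLU is asymptotically optimal up to degree $q/(\ln q)^8$. In this range, ByITFL loses no accuracy asymptotically by avoiding wrap-around. For polynomially many users, wrap-around achieves any inverse-polynomial error at degree $O(q\sqrt{\ln q})$. It remains open to close the logarithmic gap between these degrees, to obtain the saving while keeping $\Sigma_1$ masked, and to treat scores that are general polynomials in the coordinates of an update.
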